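\documentclass[letterpaper,11pt]{article}

\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tabularx}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{problem}{Problem}

\newcommand{\cls}[1]{\mathrm{#1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\tp}{\mathsf{T}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\E}{\mathbb{E}}
\def\bbA{\mathbb{A}}
\def\bbF{\mathbb{F}}
\def\bbM{\mathbb{M}}
\def\bbR{\mathbb{R}}
\def\cD{\mathcal{D}}
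\def\ot{\otimes}

\begin{document}

\title{Positive semidefinite programs are P-complete to approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A positive semidefinite program minimizes $\Tr(XP)$ over $X\succeq 0$ subject to $\Psi(X)\succeq Q$, where $P,Q\succeq 0$ and $\Psi$ is a positive map.
These programs are the matrix analogue of positive linear programs, which Luby and Nisan showed how to approximate in polylogarithmic parallel time.
We prove that when the variable and the constraint are both allowed to be full matrices, approximating the optimal value to within a factor of $N^c$ is $\cls{P}$-complete under $\cls{NC}$ reductions.
Here $N$ is the input length and $c>0$ is an absolute constant.
Hence this class of programs has no parallel approximation scheme unless $\cls{NC}=\cls{P}$.

We obtain the same conclusion for one-turn zero-sum quantum games with nonnegative payoffs.
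We also obtain it, with an exponent that depends on $p$, for linear regression in the Schatten $p$-norm for every rational or infinite $p\geq 1$ other than $p=2$.
The main ingredient is a small-bias space of polynomial size and inverse-polynomial bias that comes with a polynomial-size spectral certificate of its bias.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The subject of this paper is the parallel complexity of semidefinite programs (SDPs) of the form
\begin{gather}
  \label{eq:SDP}
  \begin{aligned}
    \textrm{minimize} \qquad & \Tr(XP) \\
    \textrm{subject to} \qquad & \Psi(X)\succeq Q \\
    & 0\preceq X\in\bbM_m .
  \end{aligned}
\end{gather}
We write $\bbM_m$ for the complex matrices of order $m$.
The program is \emph{positive} if $P,Q\succeq 0$ and the linear map $\Psi:\bbM_m\to\bbM_n$ sends positive semidefinite matrices to positive semidefinite matrices.
This is the definition used by Gutoski and Wu \cite{GutoskiW13}, following Jain and Watrous \cite{JainW09}.
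The dual of such a program maximizes $\Tr(YQ)$ over $Y\succeq0$ subject to $\Psi^*(Y)\preceq P$, so the class contains both covering and packing problems.

If every matrix in \eqref{eq:SDP} is diagonal then we have a positive linear program (LP).
A theorem of Luby and Nisan says that its value can be approximated to any fixed relative error in polylogarithmic parallel time, no matter how the magnitudes of its coefficients vary \cite{LubyN93}.
We show that this theorem has no extension to the full class \eqref{eq:SDP} unless every polynomial-time computation can be parallelized.
The obstruction remains even if the algorithm may err by a polynomial factor.

\subsection{Review of P-completeness, formal statement of results}

The class $\cls{NC}$ consists of the functions computed by logarithmic-space uniform Boolean circuits of polynomial size and polylogarithmic depth.
We call a promise problem \emph{$\cls{P}$-complete} if it can be solved in polynomial time and every language in $\cls{P}$ has an $\cls{NC}$ many-one reduction to it whose outputs obey the promise.
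Such a problem has an $\cls{NC}$ algorithm if and only if $\cls{NC}=\cls{P}$.
Since $\cls{P}$ is closed under complement, it does not matter which side of the promise is labelled ``yes.''
Background may be found in the book of Greenlaw, Hoover, and Ruzzo \cite{GreenlawHR95}.

Our hard instances have $P=I$ and $Q=I$, and the map $\Psi$ is completely positive.
Accordingly, put
\[ \opt(\Psi)=\min\set{\Tr(X) : X\succeq 0,\ \Psi(X)\succeq I}, \]
with $\opt(\Psi)=\infty$ if there is no feasible point.
In the problems below $c>0$ is a constant, matrices are listed entry by entry, and $N$ denotes the bit length of the input.

\begin{problem}[Approximation of a positive SDP]
  \label{problem:sdp}
  \ \\[1mm]
  \begin{tabularx}{\textwidth}{lX}
    \emph{Input:} & The rational Choi matrix of a completely positive map $\Psi:\bbM_m\to\bbM_n$. A rational $\tau>0$.\\[1mm]
    \emph{Promise:} & Either $\opt(\Psi)\leq\tau$ or $\opt(\Psi)\geq N^c\tau$.\\[1mm]
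    \emph{Output:} & Which of the two cases holds.
  \end{tabularx}
\end{problem}

\begin{theorem}[Main result]
\label{thm:main}
  There is a constant $c>0$ for which Problem \ref{problem:sdp} is $\cls{P}$-complete.
  It remains so when the entries of the Choi matrix are integers of magnitude polynomial in $N$.
\end{theorem}

For $c>1/2$ the problem is in $\cls{NC}$ (Section \ref{sec:consequences:factor}), so only the value of the exponent is left undetermined.
Our proof gives a small exponent and we have not tried to optimize it.

We derive Theorem \ref{thm:main} from a result on matrix norms.
The \emph{Schatten $p$-norm} $\norm{A}_p$ is the $\ell_p$-norm of the singular values of $A$.
The cases $p=1,2,\infty$ are the trace norm, the Frobenius norm, and the operator norm.

\begin{problem}[Regression in the Schatten $p$-norm]
  \label{problem:regression}
  \ \\[1mm]
  \begin{tabularx}{\textwidth}{lX}
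    \emph{Input:} & Square integer matrices $A_0,A_1,\dots,A_d$ of the same order. A rational $\theta>0$.\\[1mm]
    \emph{Promise:} & The minimum of $\norm{A_0+z_1A_1+\dots+z_dA_d}_p$ over $z\in\bbR^d$ is either at most $\theta$ or at least $N^c\theta$.\\[1mm]
    \emph{Output:} & Which of the two cases holds.
  \end{tabularx}
\end{problem}

\begin{theorem}[Regression in matrix norms]
\label{thm:regression}
  Let $p\in[1,\infty]$ be rational or infinite, with $p\neq 2$.
  There is a constant $c=c(p)>0$ for which Problem \ref{problem:regression} is $\cls{P}$-complete.
\end{theorem}

For $p=2$ the problem is least squares, which parallel linear algebra solves exactly in $\cls{NC}$ \cite{vzGathen93}.
Thus, if $\cls{NC}\neq\cls{P}$, the Frobenius norm is the only one of these norms in which regression has a constant-factor approximation in $\cls{NC}$.

\subsection{Application: the limits of parallel semidefinite programming}
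\label{sec:intro:sdp}

General LPs, and therefore general SDPs, are $\cls{P}$-hard to approximate \cite{Serna91,Megiddo92}.
Positive LPs are $\cls{P}$-hard to solve exactly \cite{TrevisanX98}.
Neither fact precludes an approximation scheme for positive SDPs, as the algorithm of Luby and Nisan shows in the diagonal case.

Jain and Watrous \cite{JainW09} gave a parallel algorithm for all programs \eqref{eq:SDP}, and Gutoski and Wu \cite{GutoskiW13} extended it to a much larger family of SDPs and min-max problems.
The run time of these algorithms is polynomial in a \emph{width} parameter, which for our purposes compares the magnitude of the data with the scale of the answer.
Dependence on the width was removed by Jain and Yao \cite{JainY11}, with faster algorithms due to Peng, Tangwongsan, and Zhang \cite{PengTZ16} and to Allen-Zhu, Lee, and Orecchia \cite{AllenZhuLO16}.

Gutoski and Wu describe the first two of these width-independent algorithms as applying to every positive SDP.
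However, those works use the term in a narrower sense than \eqref{eq:SDP}.
Their constraint is a list of scalar inequalities $\Tr(A_iX)\geq b_i$, which is the case in which $Q$ and all outputs of $\Psi$ are diagonal.
Theorem \ref{thm:main} shows that the difference between the two definitions cannot be bridged unless $\cls{NC}=\cls{P}$.
Because the numbers in our instances are polynomially bounded, it also excludes algorithms whose depth is polylogarithmic in the width.

There is a second intermediate case, in which $X$ is diagonal and the constraint is a full matrix inequality.
Jambulapati \emph{et al.}\ \cite{JambulapatiL+20} proposed a parallel algorithm for this case and for its mixed packing and covering generalization, but later reported an error in the bound on the number of iterations.
Our reduction needs a full matrix variable, so it does not decide that case.

\subsection{Application: one-turn quantum games}
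\label{sec:intro:games}

\subsubsection{Definitions and prior work}

In a \emph{one-turn quantum game} each of two players sends a density matrix to a referee, who measures the two states jointly.
The game is specified by a matrix $0\preceq E\preceq I$ in $\bbM_n\ot\bbM_m$, and its value is
\[ \val(E)=\max_{\rho\in\bbM_m}\ \min_{\sigma\in\bbM_n}\ \Tr\bigl(E(\sigma\ot\rho)\bigr), \]
where $\rho$ and $\sigma$ range over density matrices.
Every zero-sum game of this kind with nonnegative payoffs can be rescaled to this form.

These games are the simplest competitive interactions covered by the min-max algorithm of Ref.\ \cite{GutoskiW13}.
Their value can be found to additive error $\delta$ in parallel time polynomial in $1/\delta$ and $\log(mn)$ \cite{JainW09,GutoskiW13}.
Both papers note that larger payoffs inflate this error in proportion.
For classical one-turn games with nonnegative payoffs the inflation can be avoided, since the Luby--Nisan algorithm achieves small \emph{relative} error.

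\subsubsection{Our contribution}

In the quantum case the inflation cannot be avoided unless $\cls{NC}=\cls{P}$.

\begin{theorem}[One-turn quantum games]
\label{thm:games}
  There is a constant $c>0$ such that it is $\cls{P}$-complete to distinguish $\val(E)\leq\tau$ from $\val(E)\geq N^c\tau$, given a rational matrix $0\preceq E\preceq I$ and a rational $\tau>0$.
  It remains so when $1/\tau$ is bounded by a polynomial in $N$.
\end{theorem}

\subsection{Summary of techniques}
\label{sec:intro:techniques}

\subsubsection{Following a computation through its fingerprints}

We reduce from the evaluation of a circuit with $T$ gates.
The state $x$ of the evaluation is a string of bits, and we represent it by the list of signs $(-1)^{a\cdot x}$ as $a$ ranges over a small-bias space \cite{NaorN93}.
Flipping a bit of $x$ acts linearly on this fingerprint.
To read the two inputs of a gate we ask the solver to split the fingerprint into four pieces, one for each possible pair of values.

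A dishonest solver may use arbitrary real vectors as pieces, and a bound on a norm is the only nonlinear restriction that we can impose on it.
That bound must force every piece labelled with wrong values to have correlation well below $1/T$ with the true fingerprint.
It must do so without knowing the true state.

The use of fingerprints to follow a long computation comes from Feige and Kilian's work on refereed games \cite{FeigeK97} and from the no-signaling proofs of Kalai, Raz, and Rothblum \cite{KalaiRR14}.
Kalai, Raz, and Regev \cite{KalaiRR16} turned the latter into hardness of approximation for LPs over a fixed polytope, using reductions of quasi-polynomial size.
Those arguments work with probability distributions.
Ours must tolerate signed solutions, and it must have polynomial size.

\subsubsection{Certified small-bias spaces}

What we need is a small-bias space together with a particular kind of proof of its bias.
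The proof is an identity that writes the bias, on strings whose $i$th bit is one, as a combination of bilinear forms whose matrices have small operator norm.
Changing the unknown true state only multiplies rows and columns of the relevant matrices by signs.
Schatten norms do not see these signs, so one norm constraint serves for all states at once.

Tensor products readily give such a space of size $T^{O(\log T)}$.
Most of our effort goes into reducing the size to a polynomial (Theorem \ref{thm:generator}).
This improvement is the source of both the $\cls{P}$-completeness and the polynomial approximation factor.

\subsubsection{Derandomized squaring of a certificate}

We alternate a tensor product, which lengthens the strings, with a derandomized squaring step, which lowers the bias.
Similar alternations are used to build locally testable codes \cite{Meir09,KoppartyMRS17}.
Our squaring step adds two samples whose seeds are adjacent in an expander.
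This is a familiar operation \cite{ImpagliazzoNW94,RozenmanV05}, and its use for lowering bias is an idea of Rozenman and Wigderson developed by Ta-Shma \cite{TaShma17}.
The expander is the Cayley graph of a second, much shorter small-bias space \cite{AlonR94}.

The new issue is that the \emph{certificate} has to be squared as well.
The usual analysis compares adjacent seeds with independent seeds.
Writing down that comparison would square the size of the certificate and undo the saving.
We avoid independent seeds altogether.
The old certificate is an identity, so its terms cancel in pairs.
We route each term to its partner through a permutation network on the seeds.
Each layer of the network flips a single bit of the seed, and the certificate of the short space says exactly that such a flip has little effect (Lemma \ref{lm:routing}).
Routing networks were used for a related purpose by Dinur and Meir, who needed structured constraint graphs for derandomized parallel repetition \cite{DinurM11}.

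\section{Preliminaries}
\label{sec:prelim}

The hardness proofs rely on two results from the literature, which are stated in Sections \ref{sec:prelim:cvp} and \ref{sec:prelim:routing}.
Everything else is elementary linear algebra.

\subsection{Terminology and notation}

Logarithms are to base two, and expectations are over uniformly distributed variables.

\begin{description}

\item[Schatten norms.]
The norm $\norm{A}_p$ is nonincreasing in $p$.
It is unchanged when rows or columns of $A$ are multiplied by signs, and it does not increase when some of them are replaced by zero.
The Schatten $p$-norm of a direct sum is the $\ell_p$-norm of the Schatten $p$-norms of the summands.
For real matrices put $\inner{A}{B}=\Tr(A^\tp B)$.
If $1/p+1/p'=1$ then the $p$-norm and the $p'$-norm are dual with respect to this inner product.

\item[Choi matrix.]
The Choi matrix of $\Psi:\bbM_m\to\bbM_n$ is $J(\Psi)=\sum_{a,b}\Psi(e_ae_b^\tp)\ot e_ae_b^\tp$.
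It satisfies
\begin{equation}
  \label{eq:choi}
  \Tr\bigl(\sigma\Psi(\rho)\bigr)=\Tr\bigl(J(\Psi)(\sigma\ot\rho^\tp)\bigr).
\end{equation}
The map $\Psi$ is completely positive if and only if $J(\Psi)\succeq0$, or equivalently if it has the form $X\mapsto\sum_lK_lXK_l^*$.

\item[Characters.]
For $a\in\bbF_2^S$ let $\chi_a$ be the function $x\mapsto(-1)^{a\cdot x}$ on $\bbF_2^S$.
These functions form a basis of the algebra $\bbA_S$ of real functions on $\bbF_2^S$, and $\chi_a\chi_b=\chi_{a+b}$.
A \emph{signed character} is a function $\pm\chi_a$.
For each coordinate $i$ we write
\[ \Pi_i=\tfrac12(1-\chi_{e_i}). \]
This is the indicator function of the set $\set{x:x_i=1}$, so $\Pi_i^2=\Pi_i$.

\item[Image under a linear map.]
An $\bbF_2$-linear map $L:\bbF_2^S\to\bbF_2^{S'}$ induces the algebra homomorphism $\bbA_S\to\bbA_{S'}$ that sends $\chi_a$ to $\chi_{L(a)}$.
We call its value at $F$ the \emph{image of $F$ under $L$}.

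\end{description}

\subsection{The circuit value problem}
\label{sec:prelim:cvp}

A \emph{circuit} of size $T\geq1$ is a list of pairs $(i_t,j_t)$ for $t=1,\dots,T$ with $0\leq i_t,j_t<t$.
It determines bits $x_0,\dots,x_T$ by the rule
\begin{equation}
  \label{eq:circuit}
  x_0=0,\qquad x_t=1-x_{i_t}x_{j_t}.
\end{equation}
Constants and all other Boolean gates can be built from these NAND gates, so the following is a form of Ladner's theorem.

\begin{proposition}[Circuit value problem \cite{Ladner75,GreenlawHR95}]
\label{prop:cvp}
  Deciding whether $x_T=1$ is $\cls{P}$-complete.
\end{proposition}

\subsection{Permutation networks}
\label{sec:prelim:routing}

A \emph{switch in direction $i$} is a permutation of $\bbF_2^\ell$ of the form $v\mapsto v+\kappa(v)e_i$, where $\kappa:\bbF_2^\ell\to\set{0,1}$ satisfies $\kappa(v+e_i)=\kappa(v)$ for all $v$.
The next proposition expresses the rearrangeability of the Bene\v{s} network and the existence of a fast parallel algorithm for setting it up.

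\begin{proposition}[Bene\v{s} routing \cite{Benes65,LevPV81}]
\label{prop:benes}
  Every permutation of $\bbF_2^\ell$ is a composition of $2\ell-1$ switches, in directions $1,\dots,\ell-1,\ell,\ell-1,\dots,1$.
  The tables of these switches can be computed in $\cls{NC}$ from the table of the permutation.
\end{proposition}

\section{Certified small-bias spaces of polynomial size}
\label{sec:generator}

Fix an integer $k\geq1$ throughout this section.
The choice $k=1$ is enough for Theorems \ref{thm:main} and \ref{thm:games}.
Larger values are needed only for Schatten norms with $1<p<\infty$.

\subsection{Blocks and certificates}

\begin{defn}[Block]
\label{def:block}
Let $g\geq1$ be an integer and let $D=2^{(2k+1)g}$.
A \emph{block of level $g$} consists of an integer matrix $U$ of order $D$ with
\begin{equation}
  \label{eq:block-bounds}
  \sum_{u,v}\abs{U_{uv}}\leq D^2,\qquad \norm{U}_\infty\leq2^{-kg}D,
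\end{equation}
together with labels $r(u)\in\bbF_2^S$ for its rows and $r'(v)\in\bbF_2^S$ for its columns.
The block represents the element
\[ R=\frac1{D^2}\sum_{u,v}U_{uv}\,\chi_{r(u)+r'(v)}\in\bbA_S, \]
and we use the same letter for the block and for this element.
\end{defn}

\begin{defn}[Certificate]
Let $s\geq0$ and $M\geq1$ be integers.
A \emph{$(g,s,M)$-certificate} for $F\in\bbA_S$ is a list $R_1,R_2,\dots$ of at most $M2^s$ blocks of level $g$ such that
\[ F=2^{-s}(R_1+R_2+\cdots). \]
\end{defn}

At any point $x$ a block equals $D^{-2}\xi^\tp U\xi'$ for two sign vectors $\xi,\xi'$.
A certificate therefore proves that $\abs{F(x)}\leq M2^{-kg}$ for every $x$.
Since $U=0$ is permitted, we may always pad a certificate to exactly $M2^s$ blocks.

\begin{proposition}[Rules for certificates]
\label{prop:rules}
The following hold.
\begin{enumerate}
\item \label{it:increase}
A $(g,s,M)$-certificate yields a $(g,s',M')$-certificate for any $s'\geq s$ and $M'\geq M$.
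\item \label{it:sum}
If $F$ has a $(g,s,M)$-certificate and $F'$ has a $(g,s,M')$-certificate then $F+F'$ has a $(g,s,M+M')$-certificate.
\item \label{it:average}
If each of at most $K2^w$ elements has a $(g,s,M)$-certificate then $2^{-w}$ times their sum has a $(g,s+w,KM)$-certificate.
\item \label{it:image}
If $F$ has a $(g,s,M)$-certificate then so does its product with any signed character, and so does its image under any linear map.
\item \label{it:product}
The product of two blocks of level $g$ is a block of level $2g$.
\end{enumerate}
\end{proposition}

\begin{proof}
For item \ref{it:increase} repeat each block $2^{s'-s}$ times.
For items \ref{it:sum} and \ref{it:average} concatenate the lists.
For item \ref{it:image}, multiplication by $\pm\chi_a$ replaces $U$ by $\pm U$ and adds $a$ to the row labels, and a linear map is simply applied to all labels.
For item \ref{it:product} take the Kronecker product of the two matrices and label each pair of rows, and each pair of columns, by the sum of the two labels.
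The order becomes $D^2$, and both quantities on the left of \eqref{eq:block-bounds} are multiplicative under Kronecker products.
\end{proof}

\begin{defn}[Certified generator]
The \emph{mean} of a map $G:\bbF_2^s\to\bbF_2^S$ is
\[ \phi_G=\E_{\omega}\chi_{G(\omega)}\in\bbA_S. \]
An \emph{$(S,g,s,M)$-generator} is such a map, with $s\geq1$, together with a $(g,s,M)$-certificate for $\Pi_i\phi_G$ for every coordinate $i$.
We call $S$ its \emph{length}, $g$ its \emph{level}, $s$ its \emph{seed length}, and $M$ its \emph{mass}.
\end{defn}

The number $\phi_G(x)$ is the bias of the output of $G$ against the parity test $x$.
Every nonzero $x$ has $\Pi_i(x)=1$ for some $i$, so the outputs of a generator form a space with bias at most $M2^{-kg}$.

The seed length can be increased by adding bits that $G$ ignores, using rule \ref{it:increase}.
The length can be decreased by discarding coordinates, using rule \ref{it:image}.
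The identity map on $\bbF_2^S$ is an $(S,g,S,1)$-generator for every $g$, because in that case $\Pi_i\phi_G=0$.

A generator is described by the table of $G$ and the lists of blocks, which take space polynomial in $SM2^{g+s}$.
We call a construction \emph{efficient} if it is carried out by uniform circuits whose size is polynomial, and whose depth is polylogarithmic, in this quantity for the generator produced.

\begin{theorem}[Certified generators of polynomial size]
\label{thm:generator}
  Fix integers $k,C\geq1$.
  For every $S\geq2$ there is an $(S,g,s,M)$-generator with
  \[ g\geq C\log S,\qquad g+s=O(\log S),\qquad M\leq2^{g/2}. \]
  Its description can be computed in $\cls{NC}$ from the string $1^S$.
\end{theorem}

The proof occupies the rest of this section.

\subsection{Increasing the length}

\begin{lemma}[Tensoring lemma]
\label{lm:tensor}
  From an $(nkg,\,g,\,s,\,M)$-generator one can efficiently construct an $(n^2g,\,g,\,2s+3kg,\,5kgM)$-generator.
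\end{lemma}

\begin{proof}
Let $q=2^g$ and identify the field $\bbF_q$ with $\bbF_2^g$ by choosing a basis.
The outputs of the given generator $G$ can then be read as $n\times k$ matrices over $\bbF_q$.
Define
\[ G'(\omega,\omega')=XY^\tp,\qquad\textrm{where } X=G(\omega),\ Y=G(\omega'). \]
The output is an $n\times n$ matrix over $\bbF_q$, which is a string of $n^2g$ bits.
Fix one of these bits.
Its unit vector is the matrix $\zeta e_ie_j^\tp$ for some indices $i,j$ and some basis element $\zeta\in\bbF_q$.
Let $\Pi=\frac12(1-\chi_{\zeta e_ie_j^\tp})$.
We must give a certificate for $\Pi\phi_{G'}$.

The first step is to randomize row $i$ of $X$ and row $j$ of $Y$.
Let $\alpha,\beta\in\bbF_q^k$ be independent uniform row vectors and put
\[ \phi_1=\E\chi_{(X+e_i\alpha)Y^\tp},\qquad \phi_2=\E\chi_{(X+e_i\alpha)(Y+e_j\beta)^\tp}. \]
If a binary vector $a$ has its ones in positions $l_1,\dots,l_b$ then
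\[ 1-\chi_a=\sum_{t=1}^b2\,\chi_{e_{l_1}+\dots+e_{l_{t-1}}}\Pi_{l_t}. \]
The matrix $e_i\alpha$ has at most $kg$ nonzero bits.
By rules \ref{it:sum} and \ref{it:image} it follows that $(1-\chi_{e_i\alpha})\phi_G$ has a $(g,s,2kgM)$-certificate for each fixed $\alpha$.
The same holds for $(1-\chi_{e_j\beta})\phi_G$.

The difference $\phi_{G'}-\phi_1$ is the average over $(\omega',\alpha)$ of the image of $(1-\chi_{e_i\alpha})\phi_G$ under the linear map $Z\mapsto ZY^\tp$.
The difference $\phi_1-\phi_2$ is the average over $(\omega,\alpha,\beta)$ of the image of $(1-\chi_{e_j\beta})\phi_G$ under $Z\mapsto(X+e_i\alpha)Z^\tp$.
Hence $\phi_{G'}-\phi_2$ has a $(g,2s+2kg,4kgM)$-certificate.
As $\Pi$ is the average of two signed characters,
\begin{equation}
  \label{eq:tensor-first}
  \Pi(\phi_{G'}-\phi_2)\textrm{ has a }(g,\,2s+2kg+1,\,4kgM)\textrm{-certificate.}
\end{equation}

The second step is to show that $\Pi\phi_2$ is an average of $2^{2s}$ blocks, one for each $(\omega,\omega')$.
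Fix $X$ and $Y$.
The group $V=\bbF_q^k\times\bbF_q^k\times\bbF_q$ has $q^{2k+1}=D$ elements.
Define a linear map on $V$ by
\[ L(\alpha,\beta,\gamma)=e_i\alpha Y^\tp+X\beta^\tp e_j^\tp+\gamma\,e_ie_j^\tp, \]
so that $(X+e_i\alpha)(Y+e_j\beta)^\tp=XY^\tp+L(\alpha,\beta,\alpha\beta^\tp)$.
Define an integer-valued function on $V$ by
\[
  \nu(\alpha,\beta,\gamma)=
  \begin{cases}
    q/2&\textrm{if }\gamma=\alpha\beta^\tp,\\
    -q/2&\textrm{if }\gamma=\alpha\beta^\tp+\zeta,\\
    0&\textrm{otherwise.}
  \end{cases}
\]
For $u,v\in V$ let $U_{uv}=\nu(u+v)$, and use the labels $r(u)=XY^\tp+L(u)$ and $r'(v)=L(v)$.
Then
\[
  \frac1{D^2}\sum_{u,v}U_{uv}\chi_{r(u)+r'(v)}
  =\frac1D\sum_{v}\nu(v)\chi_{XY^\tp+L(v)}
  =\Pi\,\E_{\alpha,\beta}\chi_{(X+e_i\alpha)(Y+e_j\beta)^\tp}.
\]

It remains to verify \eqref{eq:block-bounds}.
The absolute values of the entries of $U$ sum to $D\cdot2q^{2k}\cdot q/2=D^2$.
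The characters of $V$ form an orthogonal basis of eigenvectors of $U$.
If $\psi$ is a nontrivial additive character of $\bbF_q$ then the eigenvalues are
\[
  \frac q2\bigl(1-\psi(\gamma_0\zeta)\bigr)\sum_{\alpha,\beta}\psi\bigl(\alpha_0\alpha^\tp+\beta_0\beta^\tp+\gamma_0\,\alpha\beta^\tp\bigr)
  \qquad\textrm{for }(\alpha_0,\beta_0,\gamma_0)\in V.
\]
This expression is zero when $\gamma_0=0$.
Otherwise the sum over $\beta$ vanishes except at $\alpha=\beta_0/\gamma_0$, so the double sum has absolute value $q^k$.
Thus $\norm{U}_\infty\leq q^{k+1}=2^{-kg}D$.

We conclude that $\Pi\phi_2$ has a $(g,2s,1)$-certificate.
Adding this to \eqref{eq:tensor-first} and padding the seed gives the stated parameters.
The construction is efficient because the field can be found by exhaustive search and every new entry and label is given by an explicit formula in the old ones.
\end{proof}

\begin{corollary}[Short generators]
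\label{cor:short}
  For all $S,g\geq1$ one can efficiently construct an $(S,g,s,M)$-generator with
  \[ s\leq10k^2g\log(2+S/g),\qquad M\leq(5kg)^{2\log(2+S/g)}. \]
\end{corollary}

\begin{proof}
Lemma \ref{lm:tensor} takes length $k^2g2^\ell$ to length $k^2g2^{2\ell}$, and it doubles the quantity $s+3kg$.
Start with the identity map on $2k^2g$ bits and apply the lemma $j$ times.
The result has length $k^2g2^{2^j}$, seed length at most $5k^2g2^j$, and mass $(5kg)^j$.
The least $j\geq0$ with $2^{2^j}\geq S/g$ satisfies $j\leq2^j\leq2\log(2+S/g)$.
Use this $j$ and discard the surplus coordinates.
\end{proof}

For $g=\Theta(\log S)$ the corollary gives seed length $O(\log^2S)$, which is too large for Theorem \ref{thm:generator}.
We apply it only to produce strings as short as the \emph{seed} of another generator.

\subsection{Increasing the level}

Let $\Delta$ be an $(s,g,s_\Delta,M_\Delta)$-generator, so that its outputs lie in $\bbF_2^s$.
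For functions $F,F':\bbF_2^s\to\bbA_S$ define the \emph{derandomized product}
\[ F\circledast F'=\E_{\omega,\sigma}F(\omega)\,F'\bigl(\omega+\Delta(\sigma)\bigr)\in\bbA_S. \]
This product is bilinear.
It is also symmetric, as one sees by substituting $\omega+\Delta(\sigma)$ for $\omega$.

Say that $F$ is \emph{$(w,K)$-sparse} if each value $F(\omega)$ is given as $2^{-w}$ times a sum of at most $K2^w$ signed characters.
If the values of $F'$ sum to zero then the expander mixing lemma shows that $F\circledast F'$ is small at every point.
The next lemma supplies a certificate for this fact in which the seed length $s$ is paid for only once.

\begin{lemma}[Routing lemma]
\label{lm:routing}
  Let $F$ and $F'$ be $(w,K)$-sparse, where $K\geq1$ is a power of two, and suppose that $\sum_\omega F'(\omega)=0$.
  Then $F\circledast F'$ has a
  \[ \bigl(g,\ s+s_\Delta+2w,\ 2sK^2M_\Delta\bigr)\textrm{-certificate.} \]
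  It can be computed in $\cls{NC}$ from the description of $\Delta$ and the lists of terms of $F$ and $F'$, padded with zeros to $K2^w$ terms per value.
\end{lemma}

\begin{proof}
Index the padded lists by $\Lambda=\bbF_2^{w+\log K}$, so that
\[ F(\omega)=2^{-w}\sum_{\lambda\in\Lambda}f(\omega,\lambda),\qquad F'(\omega)=2^{-w}\sum_{\lambda\in\Lambda}f'(\omega,\lambda), \]
where every value of $f$ and of $f'$ is zero or a signed character.

\emph{Step 1: pair up the terms of $F'$.}
The characters are linearly independent and the values of $f'$ sum to zero.
Hence for each $a$ the values $\chi_a$ and $-\chi_a$ occur equally often.
Let $\pi$ be the permutation of $\bbF_2^s\times\Lambda$ that exchanges the $l$th occurrence of $\chi_a$ with the $l$th occurrence of $-\chi_a$, for all $a$ and $l$, and fixes the positions at which $f'$ is zero.
Then $f'\circ\pi=-f'$.

\emph{Step 2: route each term to its partner.}
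Use Proposition \ref{prop:benes} to write $\pi=\pi_1\circ\pi_2\circ\cdots$ as a composition of switches in which each direction occurs at most twice.
Let $\pi_j$ be the switch $v\mapsto v+\kappa_j(v)e_{i_j}$.
Put $f'_0=f'$ and $f'_j=f'_{j-1}\circ\pi_j$, and let $h_j=\kappa_jf'_{j-1}$.
Every value of $h_j$ is zero or a signed character.
Because $\kappa_j(v+e_{i_j})=\kappa_j(v)$, we have
\[ f'_{j-1}(v)-f'_j(v)=h_j(v)-h_j(v+e_{i_j}). \]
The left sides sum over $j$ to $f'(v)-f'(\pi(v))=2f'(v)$.
Now set $v=(\omega,\lambda')$ and sum over $\lambda'\in\Lambda$.
A switch whose direction is a coordinate of $\Lambda$ contributes zero to this sum.
If $I$ denotes the set of the remaining indices $j$, then $\abs{I}\leq2s$ and
\begin{equation}
  \label{eq:routed}
  F'(\omega)=2^{-w}\sum_{j\in I}\sum_{\lambda'\in\Lambda}\frac{h_j(\omega,\lambda')-h_j(\omega+e_{i_j},\lambda')}2 .
\end{equation}

\emph{Step 3: apply the certificates of $\Delta$.}
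For each triple $(j,\lambda,\lambda')$ define a real-linear map $\Theta_{j,\lambda,\lambda'}:\bbA_s\to\bbA_S$ by
\[ \Theta_{j,\lambda,\lambda'}(\chi_a)=\E_\omega f(\omega,\lambda)\,h_j(\omega+a,\lambda'). \]
Since $\Pi_{i_j}\phi_\Delta=\E_\sigma\frac12\bigl(\chi_{\Delta(\sigma)}-\chi_{\Delta(\sigma)+e_{i_j}}\bigr)$, substituting \eqref{eq:routed} into the derandomized product gives
\begin{equation}
  \label{eq:theta-sum}
  F\circledast F'=2^{-2w}\sum_{j\in I}\sum_{\lambda,\lambda'\in\Lambda}\Theta_{j,\lambda,\lambda'}\bigl(\Pi_{i_j}\phi_\Delta\bigr).
\end{equation}
Let $R\in\bbA_s$ be a block with matrix $U$ and labels $r,r'$.
Replacing $\omega$ by $\omega+r(u)$ in the term indexed by $(u,v)$, we find that
\[
  \Theta_{j,\lambda,\lambda'}(R)=\E_\omega\ \frac1{D^2}\sum_{u,v}U_{uv}\,f\bigl(\omega+r(u),\lambda\bigr)\,h_j\bigl(\omega+r'(v),\lambda'\bigr).
\]
For fixed $\omega$, the factor involving $f$ depends only on the row $u$ and the factor involving $h_j$ depends only on the column $v$.
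The expression after $\E_\omega$ is therefore a block in $\bbA_S$.
Its labels are read off from these two factors.
Its matrix is obtained from $U$ by multiplying rows and columns by numbers in $\set{0,1,-1}$, which preserves \eqref{eq:block-bounds}.

Thus $\Theta_{j,\lambda,\lambda'}$ sends each block to an average of $2^s$ blocks of the same level, and each summand in \eqref{eq:theta-sum} has a $(g,s+s_\Delta,M_\Delta)$-certificate.
There are at most $2sK^22^{2w}$ summands, so rule \ref{it:average} gives the required certificate.

The permutation $\pi$ is computed by comparing and counting, and the switches are computed by Proposition \ref{prop:benes}.
The number of switches is logarithmic in the size of their tables, so the functions $f'_j$ may be computed one after another.
The rest of the construction consists of table lookups.
\end{proof}

\begin{lemma}[Squaring lemma]
\label{lm:square}
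  From an $(S,g,s,M)$-generator one can efficiently construct an $(S,2g,s',M')$-generator with
  \[ \sqrt{s'}\leq\sqrt s+32k^2\sqrt g,\qquad M'\leq9s\,(10kg)^{2\log(2+s/g)}\,M^2. \]
\end{lemma}

\begin{proof}
Corollary \ref{cor:short} provides an $(s,2g,s_\Delta,M_\Delta)$-generator $\Delta$ with
\[ s_\Delta\leq20k^2g\log(2+s/g),\qquad M_\Delta\leq(10kg)^{2\log(2+s/g)}. \]
Let $G$ be the given generator and define
\[ G'(\omega,\sigma)=G(\omega)+G\bigl(\omega+\Delta(\sigma)\bigr). \]
Fix a coordinate $i$ and put $F(\omega)=\Pi_i\chi_{G(\omega)}$.
Since $\Pi_i^2=\Pi_i$, we have $\Pi_i\phi_{G'}=F\circledast F$.

Divide the $M2^s$ blocks in the certificate for $\Pi_i\phi_G$ into $2^s$ groups of size $M$, indexed in any way by $\omega\in\bbF_2^s$.
Let $B(\omega)$ be the sum of the blocks in group $\omega$.
The certificate asserts precisely that $\sum_\omega(F-B)(\omega)=0$.
By bilinearity and symmetry,
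\begin{equation}
  \label{eq:difference-of-squares}
  \Pi_i\phi_{G'}=B\circledast B+(F+B)\circledast(F-B).
\end{equation}

The first term is an average, over $2^{s+s_\Delta}$ pairs $(\omega,\sigma)$, of sums of $M^2$ products of two blocks.
By rule \ref{it:product} it has a $(2g,s+s_\Delta,M^2)$-certificate.

For the second term let $w=2(2k+1)g$, so that $2^w$ is the square of the order of a block of level $g$.
The function $F$ is $(w,1)$-sparse.
The function $B$ is $(w,M)$-sparse, because the matrices of its blocks have integer entries and obey the first bound in \eqref{eq:block-bounds}.
Hence $F+B$ and $F-B$ are $(w,K)$-sparse, where $K$ is the power of two with $M<K\leq2M$.
Lemma \ref{lm:routing}, applied at level $2g$, gives a $(2g,s+s_\Delta+2w,8sM^2M_\Delta)$-certificate for the second term.

After padding the seed we may therefore take $s'=s+s_\Delta+2w$ and $M'=9sM^2M_\Delta$.
Finally, $2w\leq12k^2g$ and $1\leq\log(2+y)\leq1+2\sqrt y$ for all $y\geq0$, so
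\[
  s'\leq s+32k^2g\log(2+s/g)\leq s+32k^2g+64k^2\sqrt{gs}\leq\bigl(\sqrt s+32k^2\sqrt g\bigr)^2. \qedhere
\]
\end{proof}

\subsection{Iterating the two constructions}

\begin{proof}[Proof of Theorem \ref{thm:generator}]
Let $g_0\geq2$ be a large constant, to be chosen at the end in terms of $k$ alone.
We start with the identity map on $s_0=2k^2g_0$ bits, viewed as a generator of level $g_0$ and mass one.
The construction has two phases.

\emph{First phase.}
A \emph{round} consists of two applications of Lemma \ref{lm:tensor} followed by one application of Lemma \ref{lm:square}.
After $j$ rounds the level is $g_j=2^jg_0$.
The length is $k^2g_j2^{\ell_j}$, where $\ell_0=1$ and $\ell_{j+1}=4\ell_j-1$, so it always has the form required by Lemma \ref{lm:tensor}.
Solving the recurrence gives $\ell_j=(2\cdot4^j+1)/3$.
The seed length $s_j$ satisfies
\[ \sqrt{s_{j+1}}\leq\sqrt{4s_j+9kg_j}+32k^2\sqrt{g_j}\leq2\sqrt{s_j}+35k^2\sqrt{g_j}, \]
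and consequently
\begin{equation}
  \label{eq:phase-one}
  \sqrt{s_j}\leq2^j\Bigl(\sqrt{s_0}+35k^2\sum_{l\geq0}\frac{\sqrt{2^lg_0}}{2^{l+1}}\Bigr)\leq62k^2\,2^j\sqrt{g_0}.
\end{equation}
Stop after $J$ rounds, where $J$ is least with $\ell_J\geq\log S$.
Then $\ell_J\leq4\log S$ and $4^J\leq8\log S$.
It follows that $s_J=O(\log S)$, that $g_J=O(\sqrt{\log S})$, and that the length lies between $S$ and a polynomial in $S$.
Discard all but $S$ coordinates.

\emph{Second phase.}
Apply Lemma \ref{lm:square} for as long as the level is less than $C\log S$.
The final level is at most $\max\set{g_J,2C\log S}=O(\log S)$.
The level doubles at each step, so when it equals $g$ the seed length satisfies
\begin{equation}
  \label{eq:phase-two}
  \sqrt s\leq\sqrt{s_J}+32k^2\sum_{l\geq1}\sqrt{g/2^l}\leq\sqrt{s_J}+78k^2\sqrt g .
\end{equation}
In particular the final seed length is $O(\log S)$.

\emph{The mass.}
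By \eqref{eq:phase-one} and \eqref{eq:phase-two}, whenever one of the two lemmas is applied to the current generator we have $s=O(g^2)$.
The implied constant depends on $k$ but not on $g_0$, because $2^j\sqrt{g_0}\leq g_j$.
Hence Lemma \ref{lm:tensor} adds $O(\log g)$ to $\log M$ and keeps the level fixed, while Lemma \ref{lm:square} replaces $\log M$ by at most $2\log M+O(\log^2g)$ and doubles the level.
In either case the ratio $(\log M)/g$ increases by $O((\log^2g)/g)$.
This ratio starts at zero, and at most three steps are taken at each level.
At every stage we therefore have
\[ \frac{\log M}g=O\Bigl(\sum_{j\geq0}\frac{\log^2(2^jg_0)}{2^jg_0}\Bigr)=O\Bigl(\frac{\log^2g_0}{g_0}\Bigr), \]
with implied constants that depend only on $k$.
Choose $g_0$ so that this bound is at most $1/2$.

\emph{Efficiency.}
There are $O(1+\log\log S)$ steps.
Each is efficient, and each produces a generator whose description has size polynomial in $S$.
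All parameters can be computed in space $O(\log S)$.
The composition of the steps is thus a uniform circuit of polynomial size and polylogarithmic depth.
\end{proof}

\section{Hardness of regression in matrix norms}
\label{sec:regression}

In this section we prove Theorem \ref{thm:regression}.
We state the reduction separately because it is used again in Section \ref{sec:sdp}.

\begin{proposition}[From circuits to norms]
\label{prop:reduction}
  Let $p\in[1,\infty]$ be rational or infinite, with $p\neq2$.
  Given a circuit of size $T$, one can compute in $\cls{NC}$ a positive integer $\theta$ and square integer matrices $A_0,\dots,A_d$ such that $H(z)=\sum_{j=0}^dz_jA_j$ has the following properties.
  \begin{description}
  \item[Completeness.] If $x_T=1$ then $\norm{H(z)}_p\leq\theta$ for some $z\in\set{0,1,-1}^{d+1}$ with $z_0=1$.
  \item[Soundness.] If $x_T=0$ then $\norm{H(z)}_p\geq(T+1)\theta$ for all $z\in\bbR^{d+1}$ with $z_0=1$.
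  \end{description}
  The numbers $d$ and $\theta$, the order of the matrices, and the magnitudes of their entries are bounded by a polynomial in $T$.
\end{proposition}

\subsection{From certificates to norm constraints}

Let $p'$ be the exponent dual to $p$ and let $\bar p=\max\set{p,p'}$.
Since $\bar p>2$, we can fix an integer $k$ with $k-(2k+1)/\bar p\geq1$.
The matrix of any block of level $g$ then satisfies
\begin{equation}
  \label{eq:schatten-block}
  \norm U_{\bar p}\leq D^{1/\bar p}\norm U_\infty\leq2^{-g}D.
\end{equation}
This is where the assumption $p\neq2$ is needed.

Put $S=T+1$ and number the coordinates of $\bbF_2^S$ from $0$ to $T$.
Let $G$ be the $(S,g,s,M)$-generator given by Theorem \ref{thm:generator} with $C=18$.
Write $\phi=\phi_G$, and pad each certificate to exactly $M2^s$ blocks.

Let $\cD_0\subseteq\bbF_2^S$ be the set of outputs of $G$.
Let $\cD$ consist of the vectors $a$ and $a+e_i$, for all $a\in\cD_0$ and all $i$, together with every sum $r(u)+r'(v)$ of a row label and a column label of a block in one of the certificates.
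The set $\cD$ has polynomial size and can be listed without repetitions in $\cls{NC}$.

Given $f:\cD\to\bbR$ and $y\in\bbF_2^S$, define a linear functional on the span of $\set{\chi_a:a\in\cD}$ by
\[ f^y(\chi_a)=(-1)^{a\cdot y}f(a). \]
The \emph{fingerprint} of $x\in\bbF_2^S$ is the function $a\mapsto(-1)^{a\cdot x}$ on $\cD$.
The number
\[ f^y(\phi)=\E_\omega(-1)^{G(\omega)\cdot y}f(G(\omega)) \]
is the correlation between $f$ and the fingerprint of $y$.

For each block $R$ in a certificate, with matrix $U$ and labels $r,r'$, define a matrix $W_R(f)$ of order $D$ by
\[
  W_R(f)_{uv}=
  \begin{cases}
    f\bigl(r(u)+r'(v)\bigr)&\textrm{if }p<2,\\
    2^g\,U_{uv}\,f\bigl(r(u)+r'(v)\bigr)&\textrm{if }p>2.
  \end{cases}
\]
Let $W_i(f)$ be the direct sum of the matrices $W_R(f)$ over the blocks $R$ in the certificate for $\Pi_i\phi$.
This matrix depends linearly on $f$.
Finally, put $h=(M2^s)^{1/p}D$.

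\begin{lemma}[Norm test]
\label{lm:test}
  For every coordinate $i$ the following hold.
  \begin{enumerate}
  \item \label{it:test-honest}
  If $f$ is a fingerprint then $\norm{W_i(f)}_p\leq h$.
  \item \label{it:test-sound}
  For every $f:\cD\to\bbR$ and every $y\in\bbF_2^S$ we have $\abs{f^y(\Pi_i\phi)}\leq2^{-g/2}\norm{W_i(f)}_p/h$.
  \end{enumerate}
\end{lemma}

\begin{proof}[Proof of item \ref{it:test-honest}]
Up to signs on the rows and columns, $W_R(f)$ is the all-ones matrix if $p<2$ and is $2^gU$ if $p>2$.
Its Schatten $p$-norm equals $D$ in the first case, and is at most $D$ in the second by \eqref{eq:schatten-block}.
The matrix $W_i(f)$ is a direct sum of $M2^s$ such matrices.
\end{proof}

\begin{proof}[Proof of item \ref{it:test-sound}]
Fix a block $R$ and define sign vectors by $\xi_u=(-1)^{r(u)\cdot y}$ and $\xi'_v=(-1)^{r'(v)\cdot y}$.
If $p<2$ then $\bar p=p'$, and \eqref{eq:schatten-block} gives
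\[
  \abs{f^y(R)}=\frac{\bigl|\inner{\diag(\xi)\,U\diag(\xi')}{W_R(f)}\bigr|}{D^2}
  \leq\frac{\norm U_{p'}\norm{W_R(f)}_p}{D^2}\leq\frac{\norm{W_R(f)}_p}{2^gD}.
\]
If $p>2$ then
\[
  \abs{f^y(R)}=\frac{\abs{\xi^\tp W_R(f)\,\xi'}}{2^gD^2}\leq\frac{\norm{W_R(f)}_\infty}{2^gD}\leq\frac{\norm{W_R(f)}_p}{2^gD}.
\]
Now apply $f^y$ to the identity $\Pi_i\phi=2^{-s}\sum_RR$ and use H\"older's inequality on the $M2^s$ terms:
\[
  \abs{f^y(\Pi_i\phi)}\leq\frac1{2^{s+g}D}\sum_R\norm{W_R(f)}_p
  \leq\frac{(M2^s)^{1-1/p}}{2^{s+g}D}\norm{W_i(f)}_p=\frac M{2^g}\cdot\frac{\norm{W_i(f)}_p}h.
\]
The claim follows from $M\leq2^{g/2}$.
\end{proof}

\subsection{The reduction}

\begin{proof}[Proof of Proposition \ref{prop:reduction}]
The vector $z$ consists of $z_0$ together with the values of functions
\[ f_{t,\beta}:\cD\to\bbR\qquad\textrm{for }t=1,\dots,T\textrm{ and }\beta=(\beta_1,\beta_2)\in\set{0,1}^2. \]
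The function $f_{t,\beta}$ is the piece of the fingerprint which claims that gate $t$ reads the values $\beta$.
Write $\bar\beta=1-\beta_1\beta_2$ for the output of a gate on these values, and abbreviate
\[
  \mathrm{in}_t(a)=\sum_\beta f_{t,\beta}(a),\qquad
  \mathrm{out}_t(a)=\sum_\beta(-1)^{\bar\beta a_t}f_{t,\beta}(a),\qquad
  \mathrm{out}_0(a)=z_0 .
\]
Consider the following linear forms in $z$, for all $t$, all $\beta$, and all $a\in\cD_0$.
We call them \emph{residuals}.
\begin{align}
  &\mathrm{in}_t(a)-\mathrm{out}_{t-1}(a), \label{eq:res-chain}\\
  &f_{t,\beta}(a+e_{i_t})-(-1)^{\beta_1}f_{t,\beta}(a),\qquad f_{t,\beta}(a+e_{j_t})-(-1)^{\beta_2}f_{t,\beta}(a), \label{eq:res-read}\\
  &f_{T,(1,1)}(a). \label{eq:res-final}
\end{align}
Define $H(z)$ to be the direct sum of the following matrices:
\begin{enumerate}
\item the matrices $W_{i_t}(f_{t,\beta})$ and $W_{j_t}(f_{t,\beta})$, for all $t$ and $\beta$;
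\item for each residual, the $1\times1$ matrix equal to that residual multiplied by $2^{g+s}MD$.
\end{enumerate}
Let $\theta=2T\lceil h\rceil$, so that $2Th\leq\theta\leq4Th$.
Each entry of $H(z)$ is a linear form in $z$ with polynomially bounded integer coefficients, and these coefficients define $A_0,\dots,A_d$.
By Theorem \ref{thm:generator} the construction can be carried out in $\cls{NC}$.
(The integer $\lceil h\rceil$ can be found by exhaustive search, since $1/p$ is a fixed rational number.)

Let $x^t=(x_0,\dots,x_t,0,\dots,0)\in\bbF_2^S$ be the true state after $t$ gates, and let $\beta^t=(x_{i_t},x_{j_t})$ be the true input to gate $t$.
By \eqref{eq:circuit} we have $x^0=0$, and $x^t=x^{t-1}+\bar\beta e_t$ for $\beta=\beta^t$.

\medskip\noindent\emph{Completeness.}
Suppose that $x_T=1$, so that $\beta^T\neq(1,1)$.
Set $z_0=1$, let $f_{t,\beta^t}$ be the fingerprint of $x^{t-1}$, and let $f_{t,\beta}=0$ for $\beta\neq\beta^t$.
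Then $\mathrm{in}_t$ and $\mathrm{out}_t$ are the fingerprints of $x^{t-1}$ and $x^t$, and every residual vanishes.
At most $2T$ of the matrices $W_i(f_{t,\beta})$ in the direct sum are nonzero, and each has norm at most $h$ by Lemma \ref{lm:test}.
Hence $\norm{H(z)}_p\leq2Th\leq\theta$.

\medskip\noindent\emph{Soundness.}
Suppose that $x_T=0$, so that $\beta^T=(1,1)$.
Choose any $z$ with $z_0=1$ and put
\[ \delta=2\cdot2^{-g/2}\,\norm{H(z)}_p/h. \]
Every direct summand of $H(z)$ has norm at most $\norm{H(z)}_p$.
Since $2^{g+s}MD\geq2^{g/2}h$, every residual has absolute value at most $\delta/2$.

We first show that a piece with a false claim has small correlation:
\begin{equation}
  \label{eq:false-claim}
  \abs{f_{t,\beta}^y(\phi)}\leq\delta\qquad\textrm{whenever }(y_{i_t},y_{j_t})\neq\beta.
\end{equation}
Write $f=f_{t,\beta}$ and suppose that $y_i\neq\beta_1$ for $i=i_t$; the other case is identical.
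Then $(-1)^{y_i+\beta_1}=-1$, so the bound on the residuals \eqref{eq:res-read} shows that
\[ f^y(\chi_{e_i}\phi)=\E_\omega(-1)^{G(\omega)\cdot y+y_i}f\bigl(G(\omega)+e_i\bigr) \]
is within $\delta/2$ of $-f^y(\phi)$.
Therefore $f^y(\Pi_i\phi)$ is within $\delta/4$ of $f^y(\phi)$.
By Lemma \ref{lm:test} we also have $\abs{f^y(\Pi_i\phi)}\leq\delta/2$, which proves \eqref{eq:false-claim}.

Now follow the correlation with the true state.
Define
\[ \mu_t=(\mathrm{out}_t)^{x^t}(\phi),\qquad\eta_t=(f_{t,\beta^t})^{x^{t-1}}(\phi), \]
and note that $\mu_0=z_0=1$.
By the bound on the residuals \eqref{eq:res-chain}, the number $\mu_{t-1}$ is within $\delta$ of $\sum_\beta(f_{t,\beta})^{x^{t-1}}(\phi)$.
One term of this sum is $\eta_t$, and \eqref{eq:false-claim} applies to the other three.
Hence
\[ \abs{\eta_t-\mu_{t-1}}\leq4\delta. \]
Next, the definition of $\mathrm{out}_t$ gives
\[ \mu_t=\sum_\beta(f_{t,\beta})^{x^t+\bar\beta e_t}(\phi). \]
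The term with $\beta=\beta^t$ is $\eta_t$.
Since $i_t,j_t<t$, the string $x^t+\bar\beta e_t$ has the values $\beta^t$ in positions $(i_t,j_t)$, so \eqref{eq:false-claim} again applies to the other three terms.
Hence
\[ \abs{\mu_t-\eta_t}\leq3\delta. \]
Finally, $\abs{\eta_T}\leq\delta$ by the bound on the residuals \eqref{eq:res-final}.
Adding these inequalities along the sequence $\mu_0,\eta_1,\mu_1,\dots,\mu_{T-1},\eta_T$ yields $1\leq7T\delta$.
By the definition of $\delta$, this means that
\[ \norm{H(z)}_p\geq\frac{2^{g/2}h}{14T}\geq\frac{2^{g/2}}{56T^2}\,\theta\geq(T+1)\theta. \]
(The last inequality holds because $2^{g/2}\geq(T+1)^9\geq64T^2(T+1)$.)
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regression}]
The instance produced by Proposition \ref{prop:reduction} has bit length $N\leq(T+1)^{1/c}$ for a suitable constant $c=c(p)>0$.
It therefore obeys the promise of Problem \ref{problem:regression}, and hardness follows from Proposition \ref{prop:cvp}.

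For membership in $\cls{P}$, first discard matrices until $A_1,\dots,A_d$ are linearly independent.
The objective is then a convex function whose minimizers lie in a ball of radius $2^{\mathrm{poly}(N)}$ and whose values can be approximated in polynomial time.
The ellipsoid method \cite{GrotschelLS88} finds its minimum to within any fixed fraction of $\theta$ in polynomial time.
\end{proof}

\section{Positive semidefinite programs and quantum games}
\label{sec:sdp}

We now express regression in the operator norm as a positive SDP.
The connection is a matrix version of Elfving's theorem in the design of experiments \cite{Elfving52}, which relates $\ell_1$-minimization to the covering of a rank-one matrix.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Proposition \ref{prop:reduction} with $p=\infty$.
Write $\Gamma=T+1$ and $b=d\,\Gamma\theta$.
Enlarge each matrix by a diagonal summand of order $d$, setting
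\[ B_0=A_0\oplus0,\qquad B_j=b\,\bigl(A_j\oplus e_je_j^\tp\bigr)\quad\textrm{for }j=1,\dots,d. \]
The matrix $B(z)=\sum_jz_jB_j$ is then
\[ B(z)=H(z_0,bz_1,\dots,bz_d)\oplus\diag(bz_1,\dots,bz_d). \]
Let $m$ be its order, and define $\Psi:\bbM_m\to\bbM_{d+1}$ by
\[ \Psi(X)_{ij}=\Tr\bigl(B_iXB_j^\tp\bigr)\qquad\textrm{for }i,j=0,\dots,d. \]
If $K_l$ is the matrix whose $j$th row is the $l$th row of $B_j$ then $\Psi(X)=\sum_lK_lXK_l^\tp$, so $\Psi$ is completely positive.
Its Choi matrix has polynomially bounded integer entries and can be computed in $\cls{NC}$.
For real vectors $z$ we have
\begin{equation}
  \label{eq:quadratic}
  z^\tp\Psi(X)z=\Tr\bigl(B(z)XB(z)^\tp\bigr).
\end{equation}
We claim that
\begin{equation}
  \label{eq:sdp-gap}
  \opt(\Psi)\geq\frac1{\theta^2}\quad\textrm{if }x_T=1,\qquad\qquad
  \opt(\Psi)\leq\frac1{\Gamma\theta^2}\quad\textrm{if }x_T=0.
\end{equation}

Suppose first that $x_T=1$.
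Let $z$ be the vector supplied by completeness and put $\tilde z=(1,z_1/b,\dots,z_d/b)$.
Then $B(\tilde z)=H(z)\oplus\diag(z_1,\dots,z_d)$ has operator norm at most $\theta$.
By \eqref{eq:quadratic}, every feasible $X$ satisfies
\[ 1\leq\tilde z^\tp\tilde z\leq\tilde z^\tp\Psi(X)\tilde z\leq\theta^2\Tr(X). \]

Suppose next that $x_T=0$.
By soundness and homogeneity, $\abs{z_0}\leq\norm{H(z)}_\infty/(\Gamma\theta)$ for every real $z$.
Thus $H(z)\mapsto z_0$ is a well-defined linear functional of norm at most $1/(\Gamma\theta)$.
By the Hahn--Banach theorem there is a real matrix $Y$ with
\[ \norm Y_1\leq\frac1{\Gamma\theta},\qquad\inner Y{H(z)}=z_0\quad\textrm{for all }z. \]
Write $Y=OZ$ in polar form, with $O$ orthogonal, $Z\succeq0$, and $\Tr(Z)=\norm Y_1$.
The Cauchy--Schwarz inequality gives
\begin{equation}
  \label{eq:cs}
  z_0^2=\inner{OZ^{1/2}}{H(z)Z^{1/2}}^2\leq\norm Y_1\Tr\bigl(H(z)ZH(z)^\tp\bigr)\qquad\textrm{for all }z.
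\end{equation}
Now take $X=\bigl(\norm Y_1Z\bigr)\oplus b^{-2}I_d$.
Combining \eqref{eq:quadratic} with \eqref{eq:cs}, the latter at the point $(z_0,bz_1,\dots,bz_d)$, we obtain
\[ z^\tp\Psi(X)z\geq z_0^2+z_1^2+\dots+z_d^2 \]
for all real $z$.
The matrix $\Psi(X)$ is real and symmetric, so $\Psi(X)\succeq I$.
Since $\Gamma\geq2$,
\[ \Tr(X)=\norm Y_1^2+\frac d{b^2}\leq\frac2{\Gamma^2\theta^2}\leq\frac1{\Gamma\theta^2}. \]

This proves \eqref{eq:sdp-gap}.
With $\tau=1/(\Gamma\theta^2)$ the instance $(\Psi,\tau)$ has bit length at most $\Gamma^{1/c}$ for a suitable absolute constant $c>0$.
Hardness now follows from Proposition \ref{prop:cvp}.

For membership in $\cls{P}$, write $X$ as a multiple of a density matrix $\rho$ to see that
\begin{equation}
  \label{eq:reciprocal}
  \frac1{\opt(\Psi)}=\max_\rho\lambda_{\min}\bigl(\Psi(\rho)\bigr).
\end{equation}
The right side is the maximum of a concave function over the density matrices.
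The ellipsoid method \cite{GrotschelLS88} approximates it to within any fixed fraction of $1/\tau$ in polynomial time.
\end{proof}

The passage from positive SDPs to games is the correspondence used by Jain and Watrous \cite{JainW09}.

\begin{proof}[Proof of Theorem \ref{thm:games}]
Let $\Psi$ be the map just constructed and let $L=\Tr(J(\Psi))$, which is a positive integer bounded by a polynomial in $T$.
The matrix $E=J(\Psi)/L$ satisfies $0\preceq E\preceq I$.
Transposition permutes the density matrices, so \eqref{eq:choi} and \eqref{eq:reciprocal} give
\[ \val(E)=\frac1L\max_\rho\min_\sigma\Tr\bigl(\sigma\Psi(\rho)\bigr)=\frac1{L\cdot\opt(\Psi)}. \]
Put $\tau=\theta^2/L$.
By \eqref{eq:sdp-gap} we have $\val(E)\leq\tau$ if $x_T=1$, and $\val(E)\geq(T+1)\tau$ if $x_T=0$.
This proves hardness.
Membership in $\cls{P}$ again follows from the ellipsoid method.
\end{proof}

\section{Consequences and extensions}
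\label{sec:consequences}

\subsection{Dependence on accuracy}

The two cases of Theorem \ref{thm:games} differ by an inverse polynomial.
Thus it is $\cls{P}$-hard to approximate the value of an explicitly given one-turn quantum game to additive error $\delta$, even when $1/\delta$ is written in unary.
Unless $\cls{NC}=\cls{P}$, the polynomial dependence on $1/\delta$ in the parallel run times of Refs.\ \cite{JainW09,GutoskiW13} cannot be replaced by a polynomial in $\log(1/\delta)$ while keeping the circuits of polynomial size.
The same is true of any larger class of games that contains the one-turn games.

\subsection{Algorithms of subpolynomial depth}

Our reductions increase the input length only polynomially, so they also constrain algorithms that are much slower than $\cls{NC}$.
Let $c$ be as in Theorem \ref{thm:main}.
If Problem \ref{problem:sdp} has uniform circuits of polynomial size and depth $N^{o(1)}$, then composition with the reduction gives such circuits for every language in $\cls{P}$.
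Likewise, since $\cls{NC}$ reductions run in polylogarithmic space, an algorithm for Problem \ref{problem:sdp} that uses space $N^{o(1)}$ would place all of $\cls{P}$ in subpolynomial space.

\subsection{The approximation factor}
\label{sec:consequences:factor}

Some polynomial factor can be achieved in $\cls{NC}$.
Let $\lambda$ be the least eigenvalue of $\Psi(I)$.
Every feasible $X$ satisfies $X\preceq\Tr(X)I$, and hence $I\preceq\Tr(X)\Psi(I)$.
The program is therefore infeasible if $\lambda=0$.
Otherwise $I/\lambda$ is feasible, and so $1/\lambda\leq\opt(\Psi)\leq m/\lambda$.
The number $\Tr(\Psi(I)^{-1})$ lies between $1/\lambda$ and $n/\lambda$ and can be computed in $\cls{NC}$.
It determines $\opt(\Psi)$ to within a factor of $mn\leq\sqrt N$, which solves Problem \ref{problem:sdp} for every $c>1/2$.
It would be interesting to locate the exponent at which the problem becomes hard.

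\subsection{Diagonal variables and vector norms}

The blocks produced by Lemma \ref{lm:routing} have labels with no useful linear structure, and we control them only through singular values.
This is why Theorem \ref{thm:regression} concerns matrix norms and why Theorem \ref{thm:main} needs a matrix variable.
We do not know whether a reduction of polynomial size exists when $X$ is required to be diagonal, as in the covering programs of Ref.\ \cite{JambulapatiL+20}, or when the Schatten norm is replaced by the $\ell_p$-norm of a vector.

\end{document}
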